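\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{~$\Box$\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\title{Overfitting in Non-Emitting Markov Models\\ of Unbounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the hierarchical non-emitting Markov model overfits when its order is unbounded, its symbol probabilities are the relative frequencies of a cyclic training corpus, and every nonempty state emits with the same probability $\lambda$. Its worst limiting redundancy over stationary ergodic sources on finite alphabets is exactly $-\log(4\lambda(1-\lambda))$, so it is universal if and only if $\lambda=1/2$. On a finite order Markov source with positive transition probabilities and entropy rate $h$ that is not memoryless, the redundancy at $\lambda=1/2$ after $N$ training symbols is asymptotic in probability to $(\pi h/\log N)^2$, and no other $\lambda$ improves the constant. In contrast, no unbounded order interpolated model whose mixing parameters are a fixed function of state frequency and diversity is universal.
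\end{abstract}

\section{Introduction}

A language model that uses long contexts must keep itself from trusting contexts that it has seen only once or twice. Ristad and Thomas \cite{rt} found that their hierarchical non-emitting model does this far better than the interpolated model \cite{jm}. On the Brown corpus, their untied interpolated model deteriorates beyond order 5, while their non-emitting model is still improving at order 9. They offer an informal explanation but no bound. Here we find the limit of this resistance in an extreme case. We remove the bound on the model order, as is done in PPM* \cite{ct} and the $\infty$-gram model \cite{liu}, and we tie all the non-emitting parameters to one number $\lambda$, so that no parameter can tell a rare state from a common one. We prove three results about the redundancy, or excess test entropy, after $N$ training symbols.
\begin{itemize}
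\item On every stationary ergodic source, the limiting redundancy is at most $-\log(4\lambda(1-\lambda))$, and for each $\lambda$ some source attains this bound. At $\lambda=1/2$ the model therefore learns every such source with no tuning at all (theorem~\ref{limit-thm}).
\item On a finite order Markov source with positive transition probabilities and entropy rate $h$, the redundancy at $\lambda=1/2$ is asymptotic to $\frac14(\pi h/\log N)^2$ if the source is memoryless, and to $(\pi h/\log N)^2$ otherwise. In the second case, the lower bound holds for all $\lambda$ at once. This is our main result (theorem~\ref{rate-thm}).
\item Unbounded order interpolation is strictly worse. Every fixed rule based on state frequency and diversity fails to learn some binary source (theorem~\ref{rule-thm}). On the Markov sources of the second case, the best single mixing parameter loses to the untuned non-emitting model by a factor of order at least $(\log\log N)^2$ (theorem~\ref{tuned-thm}).
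\end{itemize}

We know of no earlier consistency theorem or redundancy bound for the non-emitting model. The closest results concern the fixed-database Lempel-Ziv code, which also describes new text by matching it against a training corpus. On Markov sources its redundancy has order $\log\log N/\log N$ \cite{wyner}, and a modified code achieves $O(1/\log N)$ \cite{ww}. The non-emitting rate is smaller than both. Much faster rates are possible with explicit weighting of context trees \cite{willems}, so our claim is not that the model is an optimal code. The factor of four in our main result is related to the marginal relevance of disorder in pinning models, proved by Giacomin, Lacoin, and Toninelli \cite{glt}, and to the random coin tossing problem \cite{hk,lpp}. We borrow from \cite{glt} the idea of a quadratic statistic whose weights follow the return probabilities of a random walk.

Five sections and an appendix follow. Section~\ref{setting-sec} defines redundancy and the sources that we study. Section~\ref{interp-sec} proves the lower bounds for interpolation. Section~\ref{model-sec} observes that the state order of the non-emitting model is a random walk, and derives the limiting redundancy. Section~\ref{rate-sec} establishes the exact rate, and section~\ref{conclude-sec} discusses the scope of the results. Appendix~\ref{count-app} proves a routine estimate on corpus counts.

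We use the notation of \cite{rt}. The alphabet $A$ has $k\ge2$ symbols, $x_i^j$ stands for $x_i\ldots x_j$, and $x^t$ stands for $x_1^t$. The empty string is $\emptyset$. Logarithms are natural. The letter $C$ denotes a positive constant that depends at most on the source and may change from line to line, while $C_\ell$ may also depend on $\ell$.

\section{Redundancy}\label{setting-sec}

A source is a stationary ergodic measure $\mu$ on sequences over $A$. We write $h$ for its entropy rate and $\mu(a|w)$ for $\mu(wa)/\mu(w)$. The training corpus consists of the first $N$ symbols of a sample $Y$ from $\mu$. To avoid end effects, we read the corpus cyclically. The frequency $c(w)$ is the number of the $N$ cyclic positions at which $w$ occurs, so that $c(\emptyset)=N$ and $\sum_a c(wa)=c(w)$. A string is {\it seen} if $c(w)>0$ and {\it novel} otherwise. Its diversity $q(w)$ is the number of symbols $a$ for which $wa$ is seen. All our models use the maximum likelihood estimates
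\[
\delta(a|w)=c(wa)/c(w),
\]
and we put $\delta(a|w)=0$ when $w$ is novel.

Let $X$ be a test sample from $\mu$, independent of the corpus. The {\it redundancy} of a model $p$ is
\[
\limsup_{T\to\infty}\frac1T\,\E\log\frac{\mu(X^T)}{p(X^T)},
\]
where the expectation is over $X$ alone. It is a nonnegative function of the corpus. A model is {\it universal} if its redundancy tends to zero in probability as $N\to\infty$, for every source on every finite alphabet.

Our rates are for {\it positive Markov sources}. These are the stationary Markov chains of some finite order $r\ge1$ whose transition probabilities are all at least some $\beta>0$. They include the memoryless sources of full support. For such a source, $\beta\le\mu(a|w)\le1-\beta$ and $\mu(vw)\ge\beta^{|v|+r}\mu(w)$ for all $a,v,w$. We also use the standard mixing bound
\begin{equation}\label{mixing}
|\mu(E\cap F)-\mu(E)\mu(F)|\le C\vartheta^{g}\mu(E)\mu(F),
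\end{equation}
where $\vartheta<1$, the event $E$ depends on positions up to $s$, the event $F$ depends on positions after $s+g$, and $g\ge0$.

The longest seen suffix of a test history typically has length close to
\[
L=\frac{\log N}{h}.
\]
To make this precise, let $n_\pm=\lfloor L\pm L^{2/3}\rfloor$, and call a string $w$ {\it accurate} if $|c(w)/(N\mu(w))-1|\le L^{-4}$. When $w$ and $wa$ are both accurate,
\begin{equation}\label{accurate}
\delta(a|w)=(1+O(L^{-4}))\,\mu(a|w).
\end{equation}

\begin{lemma}\label{regular-lem}
For each positive Markov source there is a $\kappa>0$ such that the following hold with probability tending to one.
\begin{itemize}
\item[(R1)] Every string of length at most $\kappa L$ is accurate.
\item[(R2)] The sum of $\mu(w)$ over the inaccurate strings of length at most $n_-+1$ is at most $L^{-10}$.
\item[(R3)] The sum of $\mu(w)$ over the seen strings of length $n_+$ is at most $L^{-10}$.
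\end{itemize}
\end{lemma}
We call such a corpus {\it regular}. The proof is in appendix~\ref{count-app}.

If a positive Markov source is not memoryless, then it has a transition that no shorter context overestimates and the empty context underestimates. Choose a symbol $a_*$ for which $\mu(a_*|v)$ is not constant over $v\in A^r$, and let $v_*$ attain the maximum value $p_*$. Define
\[
\gamma_i=p_*-\mu(a_*\,|\,\mbox{the last $\min(i,r)$ symbols of }v_*).
\]
The subtracted term is an average of the values $\mu(a_*|v)$, and for $i=0$ every $v$ has positive weight. Hence $\gamma_i\ge0$ for all $i$, and $\gamma_0>0$.

\section{Interpolation}\label{interp-sec}

We begin with the baseline. The hierarchical interpolated model of unbounded order predicts from the whole history $w=x^t$ by the recursion
\[
\tilde p(a|w)=\lambda(w)\delta(a|w)+(1-\lambda(w))\,\tilde p(a|x_2^t),
\]
where $\lambda(\emptyset)=1$ and $\lambda(w)=0$ for novel $w$. Let $\tilde R_N$ be its redundancy. By the chain rule and Pinsker's inequality,
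\begin{equation}\label{pinsker}
\tilde R_N\ge2\liminf_{t\to\infty}\E\max_a\big(\tilde p(a|X^t)-\mu(a|X^t)\big)^2.
\end{equation}

The weakness of this model is that it consults a rare state whenever the history happens to match it. Call a seen string $w$ {\it fragile} if $c(y'ywa)=c(w)$ for some symbols $y',y,a$, and write $w^+=yw$. Every string of frequency one is fragile.

\begin{lemma}\label{fragile-lem}
Let $\mu$ be a positive Markov source. If ${\cal W}$ is a finite set of fragile strings of length at least $r$, none a suffix of another, then
\[
\tilde R_N\ge C^{-1}\sum_{w\in{\cal W}}\mu(w)\lambda(w^+)^2.
\]
\end{lemma}
\proof
We exhibit two histories that the source treats alike and the model does not. Fix $w\in{\cal W}$ with its symbols $y',y,a$, and choose $z\ne y$ and $z'\ne y'$. Both $zw$ and $z'yw$ are novel. After any history ending in $zw$, the model gives $a$ the probability $p=\tilde p(a|w)$. After any history ending in $z'yw$, it gives $a$ the probability $p'=\lambda(w^+)+(1-\lambda(w^+))p$. The true probability is $s=\mu(a|w)$ in both cases, and
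\[
(p'-s)-(1-\lambda(w^+))(p-s)=\lambda(w^+)(1-s)\ge\beta\lambda(w^+).
\]
So one of the two errors is at least $\beta\lambda(w^+)/2$. Each of the two endings has probability at least $\beta^{r+2}\mu(w)$. Different strings in ${\cal W}$ give disjoint sets of histories, and (\ref{pinsker}) completes the proof.
\qed

Ristad and Thomas tie states of equal frequency and diversity. Our first theorem shows that no fixed choice of the tied values works at unbounded order. It covers every constant rule, as well as the Witten-Bell rule $c/(c+q)$ \cite{wb}.

\begin{theorem}\label{rule-thm}
Let $\Lambda$ be any function into $[0,1]$ that does not depend on $N$, and let $\lambda(w)=\Lambda(c(w),q(w))$ for nonempty seen $w$. Then there is a binary source on which $\tilde R_N$ does not tend to zero in probability.
\end{theorem}
\proof
Suppose that $\Lambda(j,1)=0$ for all $j\ge1$. Take the source that alternates $0$ and $1$, and let $N$ be even. Every nonempty seen string has diversity one, so the model uses only the empty context and $\tilde R_N=\log2$.

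Otherwise fix $j\ge1$ with $\Lambda(j,1)>0$. Take the fair coin, let $N=2^{m-1}$, and let $w$ be a uniform string of length $m$, independent of the corpus. We bound from below the probability that
\begin{equation}\label{planted}
c(w)=c(00w0)=j.
\end{equation}
There are $(1-o(1))N^j/j!$ sets of $j$ positions with cyclic distances greater than $3m$. The string $00w0$ occurs at all the positions of a given set with probability $2^{-(m+3)j}$. Condition on this event. Then $w$ is still uniform, and it is independent of the symbols outside its $j$ copies.

Any other window of length $m$ meets at most one copy, with a nonzero shift. Given the symbols outside the copies, exactly one value of $w$ makes that window equal to $w$. Thus a further occurrence has probability at most $N2^{-m}=1/2$. When there is no further occurrence, the set of positions is determined, so (\ref{planted}) has probability at least $(1-o(1))16^{-j}/(2\,j!)$.

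Consequently, the fraction of strings of length $m$ that satisfy (\ref{planted}) does not tend to zero in probability. Each of them is fragile, with $\lambda(w^+)=\Lambda(j,1)$. Now apply lemma~\ref{fragile-lem}.
\qed

We may instead tie all nonempty seen states to one value $\lambda\in[0,1]$ and tune that value to the corpus and the source. Write $\tilde R_N(\lambda)$ for the resulting redundancy.

\begin{theorem}\label{tuned-thm}
Let $\mu$ be a positive Markov source that is not memoryless. For every $\zeta>0$ there is a $\nu>0$ such that, for all large $N$, with probability at least $1-\zeta$,
\[
\inf_\lambda\tilde R_N(\lambda)\ge\nu\,(\log L)^2/L^2.
\]
\end{theorem}
\proof
A large $\lambda$ gives too much weight to fragile states, and a small $\lambda$ gives too much weight to the empty context.

First consider $\lambda\ge(\log L)/(4L)$. Fix $\eta\in(0,1)$. Let ${\cal W}$ contain the strings of probability at most $\eta/N$ whose proper suffixes all have probability above $\eta/N$. Every sufficiently long string has exactly one suffix in ${\cal W}$. The members of ${\cal W}$ have probability at least $\beta^{r+1}\eta/N$, and their lengths lie between two integers $m_0\le m_1$ of order $\log N$.

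For $m_1\le j\le N$, let $w_j$ be the member of ${\cal W}$ that ends at position $j$ of the corpus. If $j-i\ge m_1$, then $\Pr[w_i=w_j]\le C\eta/N$ by (\ref{mixing}). For any $i<j$, the event $w_i=w_j$ forces each of the $m_0$ symbols ending at $j$ to equal a specified earlier symbol, so its probability is at most $(1-\beta)^{m_0}=o(1/m_1)$. The expected number of $j$ for which $w_j$ equals some other $w_i$ is therefore at most $(C\eta+o(1))N$. For small enough $\eta$, this number is at most $N/2$ with probability at least $1-\zeta/2$. The cyclic positions before $m_1$ account for at most $m_1$ further occurrences. So at least $N/3$ members of ${\cal W}$ have frequency one, and lemma~\ref{fragile-lem} gives $\tilde R_N(\lambda)\ge\eta\lambda^2/C$ for all $\lambda$ at once.

Next consider $\lambda<(\log L)/(4L)$ and a regular corpus. With probability at least $\beta^r-o(1)$, a long test history has three properties: it ends in $v_*$; its suffix of length $n_+$ is novel; and $w$ and $wa_*$ are accurate for each suffix $w$ of length at most $n_-$. This follows from (R2), (R3), and $\mu(w)\le\mu(wa_*)/\beta$.

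On such a history, the empty context has weight at least $(1-\lambda)^{n_+}\ge L^{-1/4-o(1)}$. The orders above $n_-$ have total weight at most $\lambda(n_+-n_-)=O(L^{-1/3}\log L)$. Each order $i\le n_-$ gives $a_*$ the probability $p_*-\gamma_i+O(L^{-4})$. Hence the model underestimates $p_*$ by at least $L^{-1/4-o(1)}$, and (\ref{pinsker}) gives $\tilde R_N(\lambda)\ge L^{-1/2-o(1)}$.
\qed

\section{Non-Emitting Transitions}\label{model-sec}

We now define the non-emitting model with a single parameter $\lambda\in(0,1)$. Its states are the seen strings, and it starts in the empty state. In a nonempty state $w$, with probability $1-\lambda$ it deletes the oldest symbol of $w$ and emits nothing. With probability $\lambda\delta(a|w)$ it emits $a$ and moves to $wa$. In the empty state it always emits, according to $\delta(\cdot|\emptyset)$. On strings of length $T$, this is the hierarchical model of \cite{rt} with any model order of at least $T$. We write $p_\lambda$ for the model and $R_N(\lambda)$ for its redundancy.

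Let $o_t$ be the order, that is, the length, of the state that emits $x_t$. The model never leaves the seen strings, so its deletions do not depend on its symbols. Thus $o_1=0$ and
\begin{equation}\label{walk}
o_{t+1}=\max(o_t+1-D_t,\,0),
\end{equation}
where the $D_t$ are independent and $\Pr[D_t=j]=\lambda(1-\lambda)^j$ for $j\ge0$. We call this Markov chain the {\it order walk}. Its transition probabilities are
\[
P_\lambda(i,0)=(1-\lambda)^{i+1},\qquad
P_\lambda(i,j)=\lambda(1-\lambda)^{i+1-j}\quad(1\le j\le i+1),
\]
and the probability of a string is an average over the walk:
\begin{equation}\label{average}
p_\lambda(x^T)=\E\prod_{t=1}^T\delta(x_t|x_{t-o_t}^{t-1}).
\end{equation}

Every emitted symbol is either deleted later or still part of the state. As a result, $\lambda$ enters the probability of a path mainly through
\[
J(\lambda)=-\log\big(4\lambda(1-\lambda)\big).
\]

\begin{lemma}\label{tilt-lem}
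Let $i_0,\ldots,i_m$ be a possible path of the order walk, and let $z$ be the number of zeros among $i_1,\ldots,i_m$. Then
\[
\prod_{t=1}^m\frac{P_\lambda(i_{t-1},i_t)}{P_{1/2}(i_{t-1},i_t)}
=e^{-mJ(\lambda)}\,(2\lambda)^{-z}\,(2-2\lambda)^{i_0-i_m}.
\]
\end{lemma}
\proof
The numerator has $m-z$ factors $\lambda$ and $m+i_0-i_m$ factors $1-\lambda$.
\qed

At $\lambda=1/2$ the walk has no drift away from zero, so it costs little to confine it to a wide band of orders.

\begin{lemma}\label{band-lem}
Let $\lambda=1/2$ and $n\ge1$. Either let $I=\{1,\ldots,n\}$ and $\sigma=1$, or let $I=\{0,\ldots,n\}$ and $\sigma=1/2$. From any start in $I$, the probability $s_m$ that the walk stays in $I$ for $m$ steps satisfies
\[
\frac1{Cn}\cos^{2m}\frac{\sigma\pi}{n+2}\ \le\ s_m\ \le\
\frac C\varepsilon\cos^{2m}\frac{(1-\varepsilon)\sigma\pi}{n+2}
\qquad(0<\varepsilon<1).
\]
The bounds for $\sigma=1$ also hold for every band $\{j+1,\ldots,j+n\}$ with $j\ge0$.
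\end{lemma}
\proof
For $0\le\varepsilon<1$, put $\theta=(1-\varepsilon)\sigma\pi/(n+2)$ and
\[
f(i)=\cos^i\theta\,\sin((i+1)\theta+\varphi),
\]
where $\varphi=\varepsilon\pi/2$ if $\sigma=1$, and $\varphi=\pi/2$ if $\sigma=1/2$. Then $f(j)=\cos^2\theta\,(2f(j-1)-f(j-2))$. Multiplying by $P_{1/2}(i,j)=2^{j-i-2}$ and summing gives a telescoping series:
\[
\sum_{j=1}^{i+1}P_{1/2}(i,j)f(j)=\cos^2\theta\,f(i)-P_{1/2}(i,0)\cos^2\theta\,f(-1).
\]
We have $f(-1)\ge0$ and $f(n+1)\ge0$, and when $\sigma=1/2$ we have $\cos^2\theta\,f(-1)=f(0)$. In both cases, then,
\[
\sum_{j\in I}P_{1/2}(i,j)f(j)\le\cos^2\theta\,f(i)\qquad(i\in I),
\]
with equality when $\varepsilon=0$. Iterate this $m$ times. On $I$ we have $\varepsilon/C\le f\le1$ when $\varepsilon>0$, and $1/(Cn)\le f\le1$ when $\varepsilon=0$, which gives the two bounds. The last claim holds because transitions to positive orders are translation invariant.
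\qed

The average (\ref{average}) includes paths that avoid both the short contexts and the unreliable ones. Those paths give an upper bound for every source.

\begin{lemma}\label{ergodic-lem}
For every source, $\limsup_N R_N(\lambda)\le J(\lambda)$ almost surely.
\end{lemma}
\proof
Fix integers $j,n\ge1$ and $\eta>0$. By the ergodic theorem, almost surely for all large $N$ we have $\delta(a|w)\ge e^{-\eta}\mu(a|w)$ whenever $|w|\le j+n$ and $\mu(wa)>0$. Let $F$ be the event that the walk climbs directly from $0$ to $j+1$ and then stays in $\{j+1,\ldots,j+n\}$ until time $T$. By lemmas~\ref{tilt-lem} and~\ref{band-lem}, as $T\to\infty$,
\[
-\log\Pr[F]\le T\Big(J(\lambda)-2\log\cos\frac{\pi}{n+2}\Big)+O(1).
\]
By (\ref{average}) and Jensen's inequality,
\[
-\log p_\lambda(x^T)\le-\log\Pr[F]+\E\Big[\sum_t-\log\delta(x_t|x_{t-o_t}^{t-1})\,\Big|\,F\Big].
\]
Now average over the test string. For each path in $F$, the first $j+1$ terms contribute $O(1)$, and every later term contributes at most $H(X_{j+1}|X^j)+\eta$. Hence
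\[
R_N(\lambda)\le J(\lambda)-2\log\cos\frac\pi{n+2}+H(X_{j+1}|X^j)-h+\eta.
\]
Let $j,n\to\infty$ and $\eta\to0$.
\qed

When $\lambda>1/2$, the walk drifts toward orders at which the test string no longer matches the corpus, and the model pays in full to resist the drift.

\begin{lemma}\label{drift-lem}
If $h>0$ and $\lambda\ge1/2$, then $R_N(\lambda)\ge R_N(1/2)+J(\lambda)$ for every corpus.
\end{lemma}
\proof
Let $m_T$ be the length of the longest seen suffix of $X^T$. Only paths with $o_T\le m_T$ contribute to (\ref{average}), so lemma~\ref{tilt-lem} gives
\[
p_\lambda(X^T)\le e^{-(T-1)J(\lambda)}(2-2\lambda)^{-m_T}p_{1/2}(X^T).
\]
At most $N$ strings of length $m$ are seen. Since $h>0$, the Shannon-McMillan theorem shows that their total probability tends to zero as $m\to\infty$. Therefore $\E\,m_T=o(T)$.
\qed

\begin{theorem}\label{limit-thm}
Let $0<\lambda<1$. For every source, $\limsup_N R_N(\lambda)\le J(\lambda)$ almost surely. Moreover, $R_N(\lambda)\to J(\lambda)$ almost surely
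\begin{itemize}
\item[(a)] for every source with $h>0$, if $\lambda\ge1/2$; and
\item[(b)] for the source that cycles through $k>1/(2\lambda)$ distinct symbols, if $\lambda<1/2$.
\end{itemize}
In particular, the model is universal if and only if $\lambda=1/2$.
\end{theorem}
\proof
Lemma~\ref{ergodic-lem} gives the upper bound, and lemma~\ref{drift-lem} gives (a). In (b), we have $h=0$, and $\delta(a|\emptyset)\le2\lambda$ for all $a$ once $N$ is large. The product in (\ref{average}) is then at most $(2\lambda)^z$ on a path with $z$ returns to zero. By lemma~\ref{tilt-lem}, $p_\lambda(x^T)\le e^{-(T-1)J(\lambda)}$ for every string.
\qed

\section{Rate of Convergence}\label{rate-sec}

Throughout this section, $\mu$ is a positive Markov source, the corpus is regular, and $N$ is large. All estimates are uniform over regular corpora. We set $\sigma=1/2$ if $\mu$ is memoryless and $\sigma=1$ otherwise.

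To explain a test string, the order walk must stay below roughly $L$. For a memoryless source, this is its only constraint. We will show that for any other source it must in effect avoid order zero as well. These are the two cases of lemma~\ref{band-lem}.

\subsection{Upper Bound}

\begin{lemma}\label{upper-lem}
$R_N(1/2)\le(\sigma^2\pi^2+o(1))/L^2$.
\end{lemma}
\proof
Cut the test string into blocks of length $B=\lceil L^4\rceil$. We may assume that $B$ divides $T$, since extending a string cannot raise its probability. Call a block {\it good} if all its substrings of length at most $n_-+1$ are accurate. By (R2), a block is bad with probability at most $BL^{-10}$.

We keep only some of the paths in (\ref{average}). Each block starts at order zero. In a bad block, the order remains zero. In a good block, the order stays in $\{0,\ldots,n_-\}$ if $\mu$ is memoryless. Otherwise it climbs directly to $r+1$ and then stays in $\{r+1,\ldots,n_-\}$. The return to zero between blocks has probability at least $2^{-n_--1}$, and so costs $O(L)$ in log probability.

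A bad block costs $O(B)$, by (R1). In a good block $v$, the true conditional probabilities along any kept path multiply to $\mu(v)$. By (\ref{accurate}), the estimated ones multiply to at least $\mu(v)/C$. By lemma~\ref{band-lem}, the kept paths have total probability at least $\exp(-B(\sigma^2\pi^2+o(1))/L^2)$. The expected cost of a block is therefore at most
\[
H(X^B)+B(\sigma^2\pi^2+o(1))/L^2+O(L)+O(B^2L^{-10}).
\]
Since $H(X^B)=Bh+O(1)$, dividing by $B$ proves the lemma.
\qed

\subsection{The Empty State}

Our lower bound uses a test that tells the output of the model from the output of the source. The delicate part is to detect visits to the empty state. At $\lambda=1/2$, a walk that reaches zero returns there about $L$ times in the next $L^2$ steps. This shifts the count of any fixed string by order $L$, which is no larger than its ordinary fluctuation. But the visits come in clusters, and a quadratic statistic can detect the clustering.

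\begin{lemma}\label{return-lem}
Start the order walk at $o_1=0$.
\begin{itemize}
\item[(a)] For $\lambda=1/2$, the probabilities $u_j=\Pr[o_{1+j}=0]$ satisfy $\sum_j u_j^2=\infty$. If $Z_b$ counts the zeros among $o_1,\ldots,o_b$, then $Z_b/\sqrt b$ converges in law to a strictly positive random variable.
\item[(b)] For $\lambda\le1/2$, the walk can be coupled to lie at or below the walk with parameter $1/2$, and $\Pr[\max_{t\le b}o_t\ge y]\le8b/y^2$ for $y>0$.
\end{itemize}
\end{lemma}
\proof
Let $\lambda=1/2$, and count each emission and each deletion as one move. The state length then evolves as the absolute value of a simple random walk, and $o_{1+j}=0$ exactly when that walk is at zero after $2j$ moves. Hence $u_j=\binom{2j}{j}4^{-j}\sim(\pi j)^{-1/2}$, and $Z_b/\sqrt b$ has the classical half-normal limit \cite{feller}.

For (b), the $D_t$ in (\ref{walk}) increase stochastically as $\lambda$ decreases, which gives the coupling. At $\lambda=1/2$, the variables $1-D_t$ have mean $0$ and variance $2$, and $o_t$ is at most twice their largest absolute partial sum so far. Kolmogorov's inequality gives the bound.
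\qed

\begin{lemma}\label{detect-lem}
Suppose that $\mu$ is not memoryless. Fix $K\ge1$ and $\zeta\in(0,1)$, and let $L^2\le B\le(K+2)L^2$. For all large $N$, there is a set $G_0\subseteq A^B$ with $\mu(G_0)\ge1-\zeta$ and the following property. For every $\lambda\le1/2$ and every initial state, the probability is at most $\zeta$ that the next $B$ symbols form a string in $G_0$ and one of the first $B-L^2$ of them is emitted from the empty state.
\end{lemma}
\proof
We define the test, show that the source passes it, and then show that the model fails it soon after any visit to the empty state.

\paragraph{The test.}
Let $d$ be a constant that depends only on the source, and let $\ell$ be a large integer that does not depend on $N$. Both are chosen below. Put $S=\sum_{j=1}^\ell u_j^2$. By lemma~\ref{return-lem}, we can make $S$ as large as we wish, and we assume $S\ge1$. For a string $x$, define
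\[
\chi_t={\bf1}[x_{t-r}^{t-1}=v_*],\qquad
\xi_t=\chi_t\,(p_*-{\bf1}[x_t=a_*])\qquad(t>r),
\]
\[
M_t=d+\sum_{j=1}^\ell u_j\xi_{t-j},\qquad
\Phi_t=\xi_tM_t\qquad(t>\ell+r).
\]
Let $G_0$ contain the strings for which the sum of $\Phi_t$ over every interval of indices is less than $S^{3/4}L$.

Under $\mu$, the $\xi_t$ are martingale differences bounded by one. So the $\Phi_t$ are martingale differences with $\E\,\Phi_t^2\le d^2+S$. By the martingale maximal inequality,
\[
1-\mu(G_0)\le\frac{4B(d^2+S)}{S^{3/2}L^2}\le\frac{C(K+2)}{\sqrt S},
\]
which is at most $\zeta$ when $\ell$ is large.

\paragraph{An ideal model.}
At its first visit to the empty state, the model starts afresh. Let $b=\lfloor\alpha L^2\rfloor$ with $0<\alpha\le1$. It suffices to show that the model started from the empty state satisfies
\begin{equation}\label{goal}
\Pr[W<S^{3/4}L]\le\zeta,\qquad\mbox{where } W=\sum_{t=\ell+r+1}^b\Phi_t.
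\end{equation}
By lemma~\ref{return-lem}(b), we can choose $\alpha$, depending only on $\kappa$ and $\zeta$, so that the orders $o_1,\ldots,o_b$ are all below $\kappa L-1$ with probability at least $1-\zeta/2$.

Define the {\it ideal model} to have the same order walk, but to emit with $\mu(a|w)$ in place of $\delta(a|w)$. When the orders are below $\kappa L-1$, (R1) and (\ref{accurate}) show that the joint probability of a path and a string is at most $(1+CL^{-4})^b\le2$ times its ideal value. Thus (\ref{goal}) follows if the ideal model satisfies
\begin{equation}\label{ideal-goal}
\Pr[W<S^{3/4}L]\le\zeta/4.
\end{equation}

\paragraph{Moments given the path.}
In the ideal model, condition on the whole order path. The symbols then form an inhomogeneous Markov chain of order $r$, with transition probabilities at least $\beta$. Two copies with different pasts can be coupled to agree on the next $r$ symbols, and hence forever, with probability at least $\beta^r$. It follows that
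\begin{equation}\label{covariance}
|\Cov(F,F')|\le C\vartheta^{t-s}
\end{equation}
whenever $|F|,|F'|\le1$, $F$ depends only on $x^s$, and $F'$ depends only on the symbols from position $t$ on. Here $C$ and $\vartheta\in(0,1)$ do not depend on the path, and the bound is trivial for $t\le s$.

Put $g_t=\gamma_{o_t}\ge0$. For $t>r$,
\[
\E[\xi_t|x^{t-1}]=g_t\chi_t,\qquad \E\chi_t\ge\beta^r,\qquad \E\xi_t\ge\beta^rg_t.
\]
By (\ref{covariance}), the sum $\sum_{j=1}^\ell u_j|\Cov(\xi_{t-j},\chi_t)|$ is at most a constant $C_1$ that does not depend on $\ell$. We choose $d=(C_1+1)/\beta^r$. Then
\[
\E\,\Phi_t=g_t\E[\chi_tM_t]\ge g_t+\beta^{2r}\sum_{j=1}^\ell u_jg_tg_{t-j}.
\]
Summing over $\ell+r<t\le b$ gives
\begin{equation}\label{mean}
\E W\ge\Gamma+\beta^{2r}\gamma_0^2\,U,
\end{equation}
where
\[
\Gamma=\sum_t g_t,\qquad U=\sum_t\sum_{j=1}^\ell u_j{\bf1}[o_t=o_{t-j}=0].
\]

We turn to the variance. For $s<t$ we have $\Cov(\Phi_s,\Phi_t)=g_t\Cov(\Phi_s,\chi_tM_t)$. Both arguments on the right are bounded by $d+\ell$, and $\chi_tM_t$ depends only on $x_{t-\ell-r}^{t-1}$. So (\ref{covariance}) gives $\sum_{s<t}|\Cov(\Phi_s,\Phi_t)|\le C_\ell g_t$. For the diagonal terms, we use $|\E\xi_s|\le g_s$ and $|\E\xi_{s'}\xi_s|\le g_s$ for $s'<s$ to obtain
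\[
\E\,\Phi_t^2\le\E M_t^2\le d^2+S+C_\ell\sum_{j=1}^\ell g_{t-j}.
\]
Since $b\le L^2$, we conclude that
\begin{equation}\label{variance}
\Var\,W\le CSL^2+C_\ell(\Gamma+1).
\end{equation}

\paragraph{Typical paths.}
We claim that there is a $\nu>0$, depending on $\alpha$ and $\zeta$ but not on $\ell$, such that $U\ge\nu SL$ with probability at least $1-\zeta/8$ for all large $N$. Adding zeros to a path cannot decrease $U$, so by lemma~\ref{return-lem}(b) we may assume $\lambda=1/2$.

Let $\tau_1<\tau_2<\cdots$ be the zeros of the walk, and let $V_i=\sum_{j=1}^\ell u_j{\bf1}[o_{\tau_i+j}=0]$. The gaps between zeros are independent and identically distributed. Each $V_i$ is the same bounded function of the $\ell$ gaps after $\tau_i$, and its mean is $S$. By the ergodic theorem, $(V_1+\cdots+V_z)/z\to S$ almost surely. Moreover $U\ge V_1+\cdots+V_{Z_b}-C_\ell$. Hence $U\ge SZ_b/2$ with probability tending to one, and lemma~\ref{return-lem}(a) proves the claim.

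Finally, fix a path with $U\ge\nu SL$. By (\ref{mean}), $\E W\ge\Gamma+\nu SL/C$, which exceeds $2S^{3/4}L$ when $\ell$ is large. Chebyshev's inequality and (\ref{variance}) then give
\[
\Pr[W<S^{3/4}L]\le\frac{4\Var\,W}{(\E W)^2}\le\frac{C}{\nu^2S}+\frac{C_\ell}{\nu L}
\]
for large $N$. We choose $\ell$ and then $N$ so large that this is at most $\zeta/8$. Together with the claim, this proves (\ref{ideal-goal}).
\qed

\subsection{Lower Bound}

Any test that the source passes and the model fails yields a bound on the redundancy.

\begin{lemma}\label{test-lem}
Let $G\subseteq A^B$ and $0<\rho<1$. Suppose that, from every state, the next $B$ symbols of the model form a string in $G$ with probability at most $\rho$. Then
\[
R_N(\lambda)\ge\frac{\mu(G)\log(1/\rho)-\log2}{B}.
\]
\end{lemma}
\proof
By (R1), the model gives every string positive probability. Given a history $x$, its law for the next block is a mixture over states, and so assigns $G$ probability at most $\rho$. Apply the data processing inequality to the indicator of $G$. The divergence from the source to the model on this block is then at least $\mu(G|x)\log(1/\rho)-\log2$. Now average over $x$ and sum over consecutive blocks.
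\qed

\begin{lemma}\label{lower-lem}
If $\mu$ is memoryless, then $R_N(1/2)\ge(\pi^2/4-o(1))/L^2$. Otherwise, $\inf_\lambda R_N(\lambda)\ge(\pi^2-o(1))/L^2$.
\end{lemma}
\proof
Fix $\varepsilon\in(0,1/2)$ and then a large $K$. Put
\[
n=n_+,\qquad m=\lceil KL^2\rceil,\qquad B=n+m+\lceil L^2\rceil.
\]
Let $G_1\subseteq A^B$ contain the strings with no seen substring of length $n$. By (R3), $\mu(G_1)\ge1-BL^{-10}\to1$. When the model emits $x_t$, the string $x_{t-o_t}^t$ is seen. So if the model emits a block in $G_1$, from any initial state, then $o_t\le n$ at all positions $n\le t\le B$ of that block.

If $\mu$ is memoryless, take $\lambda=1/2$ and $G=G_1$. We apply lemma~\ref{band-lem} from position $n$ to position $n+m$, and use $\cos^2\theta\le e^{-\theta^2}$ for $0\le\theta\le\pi/2$. This shows that the model emits a block in $G$ with probability at most
\begin{equation}\label{rho}
\rho=(C/\varepsilon)\exp\big(-(1-\varepsilon)^2\sigma^2\pi^2K\big).
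\end{equation}

If $\mu$ is not memoryless, then by lemma~\ref{drift-lem} we need only consider $\lambda\le1/2$. Take $G=G_0\cap G_1$, where $G_0$ comes from lemma~\ref{detect-lem} with $\zeta=\min(\varepsilon,e^{-\pi^2K})$. The model can emit a block in $G$ in two ways. Either $o_t=0$ for some $t\le n+m$, which contributes probability at most $\zeta$, or the orders $o_n,\ldots,o_{n+m}$ all lie in $\{1,\ldots,n\}$. Write $s=1-2\lambda$. On a path of the second kind, the ratio in lemma~\ref{tilt-lem} is at most
\[
(1-s^2)^m(1+s)^n\le e^{-ms^2+ns}\le e^{n^2/(4m)}\le2.
\]
By lemma~\ref{band-lem}, the bound (\ref{rho}) holds again, now with $\sigma=1$ and uniformly in $\lambda\le1/2$.

In both cases, $\mu(G)\ge1-2\varepsilon$ and $B\le(K+2)L^2$ for large $N$. Lemma~\ref{test-lem} gives
\[
L^2R_N(\lambda)\ge\frac{(1-2\varepsilon)\big((1-\varepsilon)^2\sigma^2\pi^2K-\log(C/\varepsilon)\big)-\log2}{K+2}.
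\]
Let $N\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$.
\qed

The upper and lower bounds agree, and so we have the exact rate.

\begin{theorem}\label{rate-thm}
Let $\mu$ be a positive Markov source. If $\mu$ is not memoryless, then
\[
(\log N)^2R_N(1/2)\to\pi^2h^2
\qquad\mbox{and}\qquad
(\log N)^2\inf_{0<\lambda<1}R_N(\lambda)\to\pi^2h^2
\]
in probability. If $\mu$ is memoryless, then $(\log N)^2R_N(1/2)\to\pi^2h^2/4$ in probability.
\end{theorem}
\proof
The corpus is regular with probability tending to one, by lemma~\ref{regular-lem}. Now apply lemmas~\ref{upper-lem} and~\ref{lower-lem}.
\qed

For a positive Markov source that is not memoryless, theorems~\ref{tuned-thm} and~\ref{rate-thm} together show that $\inf_\lambda\tilde R_N(\lambda)/R_N(1/2)$ has order at least $(\log\log N)^2$ in probability. Thus the untuned non-emitting model eventually beats the best interpolated model with the same counts and a single mixing parameter.

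\section{Conclusion}\label{conclude-sec}

We have found exactly how far a fully tied non-emitting model resists overfitting at unbounded order. Its worst limiting redundancy is $J(\lambda)$, which vanishes only at $\lambda=1/2$. On a positive Markov source with any memory at all, the remaining redundancy is asymptotic to $(\pi h/\log N)^2$, and tuning $\lambda$ cannot lower the constant.

The proofs give a precise form to the explanation of Ristad and Thomas, who argued that the model can reach a long context only by predicting it well. At $\lambda=1/2$ the order walk favors neither long contexts nor short ones. The test string selects the paths that stay among the useful orders, and to leading order the model pays only for the probability of those paths.

The value $1/2$, which Ristad and Thomas use to initialize their parameters, is also singled out by their reestimation formula. A path that emits $T$ symbols makes $T-1-o_T$ deletions. Under full tying, one EM step therefore yields $\lambda=(T-z)/(2T-z-1-\bar o)$, where $z$ is the expected number of emissions from the empty state and $\bar o$ is the expected final order. This is close to $1/2$ whenever $z$ and $\bar o$ are small compared with $T$.

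Our theorems do not cover the finite order models with many cross-estimated parameters that appear in the experiments of \cite{rt}. Nor does theorem~\ref{rule-thm} cover interpolation rules that depend on the state order or are reestimated for each corpus. It remains open to find the non-emitting rate for sources whose conditional entropies converge slowly.

\appendix
\section{Corpus Counts}\label{count-app}

Here we prove lemma~\ref{regular-lem}. We use Hoeffding's inequality for uniformly ergodic Markov chains \cite{go}. For a positive Markov source, it gives
\begin{equation}\label{hoeffding}
\Pr\big[\,|\log\mu(X^m)+mh|>y\,\big]\le Ce^{-y^2/(Cm)}\qquad(y>0,\ m\ge1).
\end{equation}

The empty string is always accurate. Let $1\le|w|\le L$, and count the occurrences of $w$ that do not wrap around the corpus. This count is within $L$ of $c(w)$, and its mean is within $L$ of $N\mu(w)$. Its variance is at most $CLN\mu(w)$, because two overlapping occurrences have covariance at most $\mu(w)$, while (\ref{mixing}) bounds the covariance of two disjoint ones. By Chebyshev's inequality, for large $N$,
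\begin{equation}\label{chebyshev}
\Pr[w\mbox{ is inaccurate}]\le\frac{CL^9}{N\mu(w)}\qquad\mbox{whenever }N\mu(w)\ge L^{30}.
\end{equation}

For (R1), take $\kappa=h/(4\log(1/\beta))\le1/4$. Every string of length at most $\kappa L$ has probability at least $N^{-1/4}$. Since $k\le1/\beta$, there are at most $2N^{1/4}$ such strings. By (\ref{chebyshev}), (R1) fails with probability $O(L^9N^{-1/2})$.

For (R2), fix a length $m\le n_-+1$. By (\ref{hoeffding}), the strings of this length with $N\mu(w)<L^{30}$ have total probability at most $C\exp(-L^{1/3}/C)$. Each of the others is inaccurate with probability at most $CL^{-21}$. The sum in (R2) therefore has expectation $O(L^{-20})$, and Markov's inequality applies.

For (R3), at most $N$ strings of length $n_+$ are seen. Those with $\mu(w)\le L^{-11}/N$ contribute at most $L^{-11}$. By (\ref{hoeffding}), the others contribute at most $C\exp(-L^{1/3}/C)$. So (R3) holds for every corpus once $N$ is large.
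\qed

\end{document}
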